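# Rhino Revisited: An Elementary Proof of Structural Identifiability with History-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be learned from an observed time series only if the distribution of the series determines it. Gong et al. (2022) established this property for Rhino, a model with non-linear relations, instantaneous effects and history-dependent noise. However, their proof depends on a classification of the solutions of a third-order differential equation, and on a separate theorem that lifts bivariate identifiability to many variables. In this paper, we give a short proof that needs neither. One mixed derivative of the log-likelihood shows that a mechanism whose direction can be reversed is constant or strictly monotone. Removing one sink at a time then identifies the instantaneous and lagged edges together. The proof also gives a stronger theorem: the curvature condition on the noise is dropped, fewer derivatives are needed, and non-invertibility is required only of the true model.

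## 1 Introduction

In fields such as neuroscience and economics, causal conclusions must often be drawn from time series recorded without intervention. A common approach is to fit a structural equation model and read off its graph. This is justified when the model is *structurally identifiable*, meaning that different graphs cannot produce the same distribution.

For the Rhino model of Gong et al. (2022), three features make identifiability non-trivial: (1) time order does not orient instantaneous edges; (2) the noise has an unknown shape that varies with the past; (3) a competing graph may differ from the true one in many edges at once.

The existing proof fixes the history and derives a third-order differential equation for a reversible pair of variables. It excludes this equation through the five-case classification of Zhang & Hyvärinen (2009, Theorem 8 and Corollary 10), whose proof is long enough that their paper gives it in outline. It then passes to many variables through Theorem 2 of Peters et al. (2011), which is proved by a case analysis using d-separation. Lagged edges receive a further conditional independence argument.

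Yet the only fact needed from the classification is that the mechanism is monotone in all five cases. The question is whether monotonicity can be obtained without solving the equation. We show that it can. Our contributions are:

- A direct proof that the derivative of a reversible mechanism vanishes everywhere or nowhere, because its zero set is both open and closed.
- A self-contained proof, about one page long, that Rhino is identifiable in every dimension.
- Weaker hypotheses than in the original theorem, and an extension to post non-linear models by a change of variables.

## 2 Background

This section recalls the two notions used below.

**Structural Equation Models (SEMs).** An SEM on a directed acyclic graph (DAG) expresses each variable as a function of its parents and its own noise. The noises are mutually independent, which encodes causal sufficiency. A distribution with a density is *Markov* to a DAG if and only if the density factorizes into conditional densities of each variable given its parents (Lauritzen, 1996). It satisfies *causal minimality* if it is Markov to the DAG and to no proper subgraph. A *sink* is a node without children.

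**Additive Noise Models.** If $Y=f(X)+N$ with $N$ independent of $X$ (Hoyer et al., 2008), the joint log-density at $(u,v)$ is $\log p_X(u)+\nu(v-f(u))$, where $\nu=\log p_N$. Only the second term involves both variables, so only that term survives a mixed derivative.

## 3 Rhino: Model and Likelihood

### 3.1 Model formulation

Let $\mathbf X_t=(X^i_t)_{i\in V}$, with $V=\{1,\dots,D\}$ and $0\le t\le T$. A temporal graph $G=G_{0:K}$ consists of a DAG $G_0$ of instantaneous edges and graphs $G_1,\dots,G_K$ of lagged edges. The series starts from an initial block $\mathbf X_{0:S}$, where $K-1\le S<T$. For $t>S$, a *Rhino model* sets

$$
X^i_t=f_i\big(\mathbf{Pa}^i_G(<t),\mathbf{Pa}^i_G(t)\big)+g_i\big(\mathbf{Pa}^i_G(<t),\epsilon^i_t\big). \tag{1}
$$

Here $\mathbf{Pa}^i_G(<t)$ and $\mathbf{Pa}^i_G(t)$ are the lagged and instantaneous parents. The noises are independent of each other and of the initial block. The graph, the functions and the noise laws do not change with $t$. Causal stationarity, sufficiency and the Markov property are thus part of the definition.

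### 3.2 Transition likelihood

Write $h$ for a value of the past $\mathbf X_{<t}$ and $x$ for a value of $\mathbf X_t$. We regard $f_i$ as a function of $(h,x)$ and $g_i$ as a function of $(h,\epsilon)$, each ignoring non-parents. Let $q_i(\cdot\mid h)$ be the density of $g_i(h,\epsilon^i_t)$. The density of $\mathbf X_t$ given the past is then

$$
\prod_{i\in V}p_i(x\mid h),\qquad p_i(x\mid h)=q_i\big(x_i-f_i(h,x)\mid h\big). \tag{2}
$$

The factor $p_i$ involves only $x_i$ and the parents of $X^i_t$, and it integrates to one over $x_i$.

## 4 Theoretical Considerations

We first state the theorem and outline its proof. We then check that it contains the original result.

### 4.1 Structural Identifiability

Call a Rhino model *regular* if it has the following two properties.

- **Positivity.** The initial block has an everywhere positive density, and every $q_i(\cdot\mid h)$ is positive on $\mathbb R$.
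- **Smoothness.** All $f_i$ and $g_i$ are continuous. For each $h$, the function $f_i(h,\cdot)$ is $C^1$ and $q_i(\cdot\mid h)$ is $C^2$.

A *section* of $f_k$ in $x_j$ is a function $x_j\mapsto f_k(h,x)$ obtained by fixing $h$ and the other coordinates of $x$.

**Theorem 1 (Identifiability of Rhino).** *Let two regular Rhino models, with graphs $G$ and $\bar G$, induce the same distribution of $\mathbf X_{0:T}$. Suppose that the first satisfies causal minimality and the following condition:*

> **(N)** *For every instantaneous edge $j\to k$ of $G$, some section of $f_k$ in $x_j$ is neither constant nor injective.*

*Then every edge of $G$, lagged or instantaneous, is an edge of $\bar G$. If the second model also satisfies causal minimality, then $G=\bar G$.*

*Sketch of proof.* The complete proof is in Appendix A.

**Reversible mechanisms are monotone.** Suppose that a pair has additive noise models in both directions, with mechanisms $f,\bar f$ and noise log-densities $\nu,\bar\nu$. The mixed derivative of the log-density gives

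$$
\nu''(v-f(u))\,f'(u)=\bar\nu''(u-\bar f(v))\,\bar f'(v).
$$

This identity forces $f'$ to vanish near each of its zeros. So $f$ is constant or strictly monotone.

**Generalization to the multivariate case.** Suppose that a sink $j$ of $\bar G_0$ has children in $G_0$, and let $k$ be the last of them. Each factorization has at most one factor involving both $x_j$ and $x_k$. Fixing all other coordinates gives the bivariate situation, which (N) excludes. So $j$ is a sink of both graphs and can be integrated out. By induction the two models have the same factors, and minimality makes their graphs equal.

### 4.2 Relation to the original statement

Theorem 1 of Gong et al. (2022) assumes the Markov property, minimality, sufficiency and a well-defined density, together with three numbered conditions. These imply our hypotheses as follows.

| Original hypothesis | Role here |
|---|---|
| Markov property and sufficiency | Part of model (1) |
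| Minimality | Unchanged |
| A density with $\lvert\log p\rvert<\infty$ (their Assumption 5) | Gives positivity |
| (1) Functions and induced distributions are three times differentiable | Gives smoothness |
| (2) $f_i$ is non-linear and non-invertible in each instantaneous parent | Gives (N), needed for one model only |
| (3) The second derivative of the noise log-density has only discrete zeros | Not needed |

Since the original conditions differentiate the densities, the reference measure is Lebesgue measure. Positivity of the noise density on all of $\mathbb R$ is also a hypothesis of the result of Zhang & Hyvärinen on which the original proof rests.

Condition (2) concerns $f_i$ as a function of one instantaneous parent. Whether it is imposed on every section or on a single one, (N) follows, because a non-linear section is not constant. It also suffices that every section be non-injective, since minimality provides a non-constant one. Appendix C shows that a constant section alone cannot count as non-invertibility, because the theorem would then be false.

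The appendix of Gong et al. also considers edges inside the initial block, and assumes an identifiable model for that block. Under that assumption those edges agree too, since both models give $\mathbf X_{0:S}$ the same law. No such assumption is needed to identify $G_{0:K}$.

## 5 Related Work

The relevant work falls into three groups. The first concerns two variables. Hoyer et al. (2008) computed the mixed derivative that we use, as a step towards their third-order equation. Zhang & Hyvärinen (2009) classified the solutions and deduced that non-invertible mechanisms are identifiable. Their Corollary 10 is the closest predecessor of our Lemma 1. They also observe, in our notation, that $\bar f'=0$ forces $\nu''f'=0$, and then work on the set where $\nu''f'\neq0$. We work at the zeros of $f'$. To our knowledge, the openness argument and the resulting removal of the curvature condition are new.

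The second group concerns many variables. Peters et al. (2011; 2014) reduce multivariate to bivariate identifiability for general model classes. The 2011 proof already removes common sinks and selects a youngest node. We take the device of differentiating the log-density in a node and its last child from Rolland et al. (2022, Lemma 1). Their argument requires Gaussian noise, so it does not cover Rhino. Montagna et al. (2023; 2024) characterize sinks under general noise, but assume an identifiability condition stated through the third-order equation.

The third group concerns time series. Conditioning on the past to obtain a static model is the strategy of Peters et al. (2013) and Gong et al. (2022), and we keep it. Later work relies on the Rhino theorem (Wang et al., 2024) or on the reduction of Peters et al. (Das et al., 2026; Hulsman et al., 2026).

## 6 Conclusion

The identifiability of Rhino follows from one identity between second derivatives and an induction on sinks. The argument solves no differential equation and uses no d-separation, and it shows that the curvature condition on the noise is unnecessary. Strictly monotone mechanisms lie outside both the original theorem and ours. Some of them are reversible, and deciding which ones still calls for the finer analysis of Zhang & Hyvärinen (2009).

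## 7 Reproducibility Statement

**Theoretical Contributions.** All hypotheses are stated in Sections 3 and 4.1. Appendix A contains the whole proof of Theorem 1. It uses only calculus, dominated convergence and the Markov factorization. Appendices B and C are supplements on which the proof does not depend.

## Appendix A: Structural Identifiability

We prove a lemma about two real variables, and then apply it to time series of any dimension.

### A.1 Reversible mechanisms are monotone

**Lemma 1 (Bivariate reversibility).** *Let $f,\bar f\in C^1(\mathbb R)$ and $\nu,\bar\nu\in C^2(\mathbb R)$, with $e^\nu$ integrable. Suppose that for some functions $a$ and $b$,*

$$
\nu(v-f(u))-\bar\nu(u-\bar f(v))=a(u)+b(v)\qquad\text{for all }u,v\in\mathbb R. \tag{3}
$$

*Then $f$ is constant or strictly monotone.*

*Proof.* The $u$-derivative of the left side of (3) does not depend on $v$. Differentiating it in $v$ gives

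$$
\nu''(v-f(u))\,f'(u)=\bar\nu''(u-\bar f(v))\,\bar f'(v). \tag{4}
$$

Suppose that $f'(u_0)=0$. As $e^\nu$ is integrable, $\nu$ is not affine, so we can choose $v_0$ with $\nu''(v_0-f(u_0))\ne0$.

We claim that the right side of (4) vanishes at $(u,v_0)$ for all $u$ near $u_0$. This is clear if $\bar f'(v_0)=0$. Otherwise $\bar f'$ has no zero on some open interval $I\ni v_0$. Setting $u=u_0$ in (4) then shows that $\bar\nu''=0$ on $u_0-\bar f(I)$. This set is an open interval containing $u_0-\bar f(v_0)$, which proves the claim.

By continuity, $\nu''(v_0-f(u))\neq0$ for $u$ near $u_0$. So (4) gives $f'=0$ near $u_0$. The closed set $\{f'=0\}$ is therefore also open, and must be $\mathbb R$ or empty. ∎

### A.2 Generalizing to multivariate time series

*Proof of Theorem 1.* Fix $t=S+1$. Bars denote objects of the second model.

**Step 1: The transition densities agree.** Solving (1) in a topological order gives $\mathbf X_t=F(\mathbf X_{<t},\epsilon_t)$ with $F$ continuous. For bounded continuous $\varphi$, the function $h\mapsto\mathbb E\,\varphi(F(h,\epsilon_t))$ is a version of $\mathbb E[\varphi(\mathbf X_t)\mid\mathbf X_{<t}=h]$, and it is continuous by dominated convergence. The versions from the two models agree almost surely. They therefore agree everywhere, since $\mathbf X_{<t}$ has a positive density.

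So the two transition laws agree for every $h$. Their densities (2) are continuous in $x$, and hence

$$
\prod_{i\in W}p_i(x\mid h)=\prod_{i\in W}\bar p_i(x\mid h)\qquad\text{for all }h,x \tag{5}
$$

holds with $W=V$.

**Step 2: The individual factors agree.** Let $W\subseteq V$ satisfy (5) and contain the instantaneous parents of its members in both graphs. We show by induction on $|W|$ that $p_i=\bar p_i$ for all $i\in W$. The empty case is trivial.

Choose $j\in W$ with no $\bar G_0$-child in $W$. On the right of (5), only $\bar p_j$ involves $x_j$.

Suppose that $j$ has $G_0$-children in $W$, and let $k$ be the last of them in a topological order of $G_0$. On the left of (5), the factors involving $x_j$ belong to $j$ and its children. Apart from $k$, these nodes all precede $k$, so their factors do not involve $x_k$. Thus only $p_k$ involves both $x_j$ and $x_k$.

Put $u=x_j$ and $v=x_k$. By (N), we can fix $h$ and the remaining coordinates so that $f(u):=f_k(h,x)$ is neither constant nor injective. At the same fixed values, set

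$$
\bar f(v)=\bar f_j(h,x),\qquad \nu=\log q_k(\cdot\mid h),\qquad \bar\nu=\log\bar q_j(\cdot\mid h).
$$

Then $\log p_k=\nu(v-f(u))$ and $\log\bar p_j=\bar\nu(u-\bar f(v))$. Every other factor in (5) involves at most one of $u$ and $v$. Taking logarithms in (5) therefore gives (3), and Lemma 1 contradicts the choice of $f$.

So $j$ has no child in $W$ in either graph. Integrating (5) over $x_j$ removes exactly $p_j$ and $\bar p_j$, and yields (5) for $W\setminus\{j\}$. Dividing the two identities gives $p_j=\bar p_j$. The set $W\setminus\{j\}$ still contains the instantaneous parents of its members, so the induction hypothesis gives the remaining equalities.

**Step 3: The graphs agree.** We now have $p_i=\bar p_i$ for all $i\in V$. Suppose that a lagged or instantaneous edge into $X^i_t$ lies in $G$ but not in $\bar G$. Then $p_i=\bar p_i$ does not depend on that parent. The joint density therefore factorizes over $G$ with this edge deleted, contrary to minimality. Hence $G\subseteq\bar G$. If the second model is minimal, the same argument gives $\bar G\subseteq G$. ∎

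## Appendix B: Identifiability of History-Dependent PNL

Gong et al. (2022) obtain their theorem through the post non-linear (PNL) model

$$
X^i_t=\psi_i\big(f_i+g_i,\ \mathbf{Pa}^i_G(<t)\big), \tag{6}
$$

with $f_i$ and $g_i$ as in (1). The proof above extends to it.

**Corollary 1 (History-dependent PNL).** *Theorem 1 holds for models of the form (6) in which each $\psi_i$ is continuous and is a $C^1$ diffeomorphism of $\mathbb R$ in its first argument.*

*Proof.* For fixed $h$, let $\phi_i$ be the inverse of $\psi_i$. The factors become

$$
p_i=q_i\big(\phi_i(x_i)-f_i(h,x)\mid h\big)\,|\phi_i'(x_i)|.
$$

Only the application of Lemma 1 changes. Each Jacobian involves a single variable, so Step 2 gives

$$
\nu\big(\phi_k(v)-f(u)\big)-\bar\nu\big(\bar\phi_j(u)-\bar f(v)\big)=a(u)+b(v).
$$

In the coordinates $\bar\phi_j(u)$ and $\phi_k(v)$, this is (3) with mechanisms $f\circ\bar\psi_j$ and $\bar f\circ\psi_k$. So $f\circ\bar\psi_j$ is constant or strictly monotone. The same then holds for $f$, which is the required contradiction. ∎

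## Appendix C: Constant Sections

We show that "neither constant nor injective" in (N) cannot be weakened to "not injective", even if all other sections are non-linear. For $\theta>0$, define

$$
f_\theta(u)=\log\frac{1+e^u}{1+\theta e^u},\qquad
m_\theta(u)=\frac{c_\theta\,e^u}{(1+e^u)(1+\theta e^u)},\qquad
\lambda(z)=\frac{e^z}{(1+e^z)^2},
$$

where $c_\theta$ normalizes $m_\theta$ and $\lambda$ is the logistic density. Then

$$
m_\theta(u)\,\lambda(v-f_\theta(u))=\frac{c_\theta\,e^{u+v}}{(1+e^u+e^v+\theta e^{u+v})^2}
$$

is symmetric in $u$ and $v$. In the variables $e^u$ and $e^v$, it is a distribution with Pareto conditionals (Arnold, 1987).

Take $D=2$, $K=1$, independent Gaussian initial values, and $\theta=\exp(X^1_{t-1})$. In the first model, generate $X^1_t$ from $m_\theta$ by a quantile transform of Gaussian noise, and let $X^2_t$ be $f_\theta(X^1_t)$ plus logistic noise. In the second model, exchange the roles of $X^1_t$ and $X^2_t$, keeping the same $\theta$.

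Both models are regular. Both are minimal, since each factor depends on all of its parents. The section $f_1$ is constant and so not injective, while every other $f_\theta$ is bounded and strictly monotone, hence non-linear. By the symmetry above, the two models induce the same distribution with opposite instantaneous edges.
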